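# An equalizing game for combining unreliable approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a game between two approximate inference algorithms on a strictly positive factor graph. Its expected value is exactly $\log Z$ if at each turn at least one player gives the exact conditional marginal, even when the correct player is unknown and changes from turn to turn. It follows that a population of approximations to a model on $n$ variables yields arbitrarily accurate inference in polynomial time if, for each conditional marginal, more than a third of its members have logarithmic error $O((\log n)/n)$. For general factors we prove that the fraction one third is optimal, and that for a fixed variable order the error tolerance is optimal up to logarithmic factors. We also give a local form of the game.

## 1 INTRODUCTION

An approximate inference algorithm is seldom good everywhere. Conditioning on one more variable can send message passing to a bad fixed point, or rescue it from one, and different algorithms fail in different places. A collection of algorithms may therefore hold the answer to every question about a model although none of them can be trusted. This paper asks when those answers can be recovered.

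Eaton [1] introduced the conditional game to compare two approximations without exact marginals. He wanted algorithms to pool their work by arguing, and he asked for a game that could be played locally and could select locally superior approximations without regression. His guarantee, however, requires one player to be accurate throughout. It does not cover two players who each know something that the other does not.

We remove this requirement and find how far it can be relaxed. All our models are discrete and strictly positive, and error is measured between logarithms of probabilities.

- Two approximations give an estimate of $\log Z$ whose bias per turn is at most the *smaller* of their errors, and at most $3/2$ times the *product* (Theorem 1).
- The game has a local form. Its expected length is independent of $n$ if the model consists of weakly coupled areas of bounded size and both players are reasonably accurate on the boundaries (Theorem 2).
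- If each conditional marginal is given with error $O((\log n)/n)$ by more than a third of a population, then inference to any accuracy takes polynomial time. The remaining answers may be adversarial (Theorem 3).
- A third is not enough unless NP = RP, even if whole runs are accurate to exponential precision. The hard models have one global factor and polynomially many values per variable (Theorem 4).
- For a fixed variable order and a black-box factor, the tolerance in Theorem 3 cannot be raised by more than a polylogarithmic factor (Theorem 5).

## 2 BACKGROUND

The usual protection against unreliable answers is a vote or a median, which needs a correct majority. Refereed games [2], selectors [3], debate [4] and refereed learning [5] dispense with the majority. Like [1], they assume that one party is honest for the whole interaction. Importance sampling likewise needs a proposal that is good along whole configurations. Averaging a correct and an incorrect conditional at every step generally gives weights of exponential variance.

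Sinclair and Jerrum [6] showed that estimates of all conditional partition functions within a polynomial factor can be boosted to arbitrary accuracy. Rohatgi et al. [7] extend their random walk to imperfect value functions for language models. We use this walk as our last step. Our task is to obtain its input from marginals of which most may be grossly wrong.

The closest result that we know is due to Cai and Hemachandra [8]; see also [9]. If one can list polynomially many candidates containing the exact number of solutions of any Boolean formula, then one can count exactly. Their reduction packs many instances into a new formula and decodes an exact integer. Here the algorithms can only be run on conditioned versions of one model, and they return approximate probabilities. In this setting the list size matters: two candidates suffice and three do not.

A bias equal to a product of two errors is the mark of doubly robust estimation in statistics, including its sequential form [10]. There the two inputs estimate different objects and the data supply samples. Here they estimate the same object and there are no samples. Our rule for choosing moves is related to the distribution equidistant from two hypotheses which defines Chernoff information [11]. Our local stopping rule comes from disagreement percolation [12].

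## 3 THE EQUALIZING GAME

Let $x=(x_1,\dots,x_n)$, with at most $K$ values per variable, and let

$$P(x)=\frac{\psi(x)}{Z},\qquad \psi(x)=\prod_\alpha\psi_\alpha(x_\alpha)>0 .$$

A *condition* $\tau$ fixes some of the variables, and $Z(\tau)$ is the sum of $\psi$ over its completions. A *position* is a condition together with a free variable $x_i$. It is a *prefix position* if $\tau$ fixes exactly $x_1,\dots,x_{i-1}$. An *approximation* answers each position with a positive distribution $q$ for $x_i$. Its *error* there is $d(q,p)$, where $p=P(x_i\mid\tau)$ and

$$d(q,p)=\max_a|\log q(a)-\log p(a)| .$$

The referee can evaluate the factors and call the approximations. It knows a number $B$ such that $p(a)\ge e^{-B}$ at every position. One valid choice is $B=\log K+\max_i\sum_{\alpha\ni i}\log(\max\psi_\alpha/\min\psi_\alpha)$. Calls, evaluations of $\psi$ and operations on real numbers have unit cost.

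### 3.1 From two answers to a lottery

In Eaton's game, one player states a marginal and the other chooses the value of the variable. In ours, both state marginals, and the referee draws the value from a lottery under which it does not matter who is right.

Given answers $q\ne r$, define the *lottery*

$$w=\frac{\mathrm{KL}(r\|q)\,q+\mathrm{KL}(q\|r)\,r}{\mathrm{KL}(r\|q)+\mathrm{KL}(q\|r)} ,\tag{1}$$

and put $w=q$ if $q=r$. The mean of $\log(q/r)$ is $\mathrm{KL}(q\|r)$ under $q$ and $-\mathrm{KL}(r\|q)$ under $r$, so it is zero under $w$. The two players therefore agree on the *price*

$$c=-\sum_a w(a)\log q(a)=-\sum_a w(a)\log r(a).\tag{2}$$

A play between approximations $Q$ and $R$ starts from a condition $\tau$ and visits the free variables in order. At turn $t$ the referee obtains both answers, records the price $c_t$, and fixes the variable to a value $x_t$ drawn from the lottery $w_t$. The value of the play is

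$$U=\log\psi(x)+\sum_t c_t .\tag{3}$$

When $Q=R$, the expectation of $U$ is the usual variational lower bound on $\log Z(\tau)$.

For an example, take two binary variables with $\psi(00)=1$, $\psi(01)=3$, $\psi(10)=9$ and $\psi(11)=3$, so that $Z=16$. Table 1 shows two approximations, neither of them exact.

| Probability of 1 | Exact | $Q$ | $R$ | Lottery |
|---|---|---|---|---|
| $x_1$ | 3/4 | 3/4 | 1/4 | 1/2 |
| $x_2$ given $x_1=0$ | 3/4 | 3/4 | 1/4 | 1/2 |
| $x_2$ given $x_1=1$ | 1/4 | 3/4 | 1/4 | 1/2 |

Table 1: A game in which the correct player changes.

Each price is $\frac12\log\frac{16}{3}$, and $\mathbb E\log\psi(x)=\frac14\log 81=\log 3$. Hence $\mathbb EU=\log16$.

### 3.2 A bound

At a position with true marginal $p$, write $e_Q=d(q,p)$ and $e_R=d(r,p)$. Define the *joint error* and the *bias* by

$$\eta=\min\{e_Q,\ e_R,\ \tfrac32e_Qe_R\},\qquad \beta=-c-\sum_aw(a)\log p(a).$$

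**Lemma 1.** *We have $\|q-p\|_1\le d(q,p)$ for all positive distributions $q,p$, and $|\beta|\le\eta$ at every position.*

*Proof.* Let $g=\log(q/p)$. Then $|g|\le e_Q$ and $\mathbb E_pe^g=1$. Hoeffding's lemma gives $0=\log\mathbb E_pe^g\le\mathbb E_pg+e_Q^2/2$, so

$$\mathrm{KL}(p\|q)=-\mathbb E_pg\le e_Q^2/2 .$$

Pinsker's inequality gives the first claim.

By (2), $\beta=\mathbb E_w\log(q/p)=\mathbb E_w\log(r/p)$. Thus $|\beta|\le\min\{e_Q,e_R\}$. For the product bound, assume by symmetry that $e_Q\le e_R$. Since $w$ is a mixture of $q$ and $r$, the first claim gives $\|w-p\|_1\le e_R$. Therefore

$$|\beta|=\Big|\sum_a\big(w(a)-p(a)\big)g(a)-\mathrm{KL}(p\|q)\Big|\le e_Re_Q+\tfrac12e_Q^2\le\tfrac32e_Qe_R.\qquad\square$$

**Theorem 1.** *For any two approximations and any condition $\tau$,*

$$|\mathbb EU-\log Z(\tau)|\le\mathbb E\sum_t\eta_t .\tag{4}$$

*Suppose that at each position the play can reach, at least one approximation has error at most $\delta$. Then the average $\bar U$ of $N$ independent plays satisfies*

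$$\Pr\big[\,|\bar U-\log Z(\tau)|>n\delta+\gamma\,\big]\le2\exp\Big(-\frac{2N\gamma^2}{nB^2}\Big).\tag{5}$$

*Proof.* By the chain rule, $\log\psi(x)=\log Z(\tau)+\sum_t\log p_t(x_t)$. Substituting in (3) gives

$$U-\log Z(\tau)=\sum_t\xi_t-\sum_t\beta_t,\qquad \xi_t=\log p_t(x_t)-\mathbb E_{w_t}\log p_t .\tag{6}$$

Given the earlier turns, $\xi_t$ has mean zero and lies in an interval of length $B$. Taking expectations and applying Lemma 1 proves (4). Under the further hypothesis, $|\sum_t\beta_t|\le n\delta$ on every play. The Azuma–Hoeffding inequality, applied to the at most $nN$ increments $\xi_t$, proves (5). $\square$

The referee never finds out which player was right. The size of the wrong player's error does not appear in (5).

### 3.3 Local play

To estimate one marginal we need not visit every variable. Fix a position $(\tau,i)$ and two values $a,a'$, and let $\theta=\log(p(a)/p(a'))$. Keep two conditions $X$ and $Y$, which initially extend $\tau$ by $x_i=a$ and by $x_i=a'$. Call a factor *disputed* if it contains a variable on which $X$ and $Y$ differ.

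While some disputed factor contains a free variable, choose such a variable. Form its lottery and price under $X$, and separately under $Y$. Extend both conditions by drawing from a maximal coupling of the two lotteries. When play stops, after $T$ turns, its value is

$$U_{\rm loc}=\sum_{\alpha\text{ disputed}}\log\frac{\psi_\alpha(X)}{\psi_\alpha(Y)}+\sum_{t\le T}(c^X_t-c^Y_t).$$

To describe weak coupling, partition the variables into *areas*. A factor is *crossing* if it meets more than one area, and its variables are then *boundary variables*. A *neighbor* of an area is an outside variable that shares a factor with it. The referee need not know the partition.

**Theorem 2.** *The average of $N$ independent local plays satisfies*

$$\mathbb E|\bar U_{\rm loc}-\theta|\le\mathbb E\sum_{t\le T}(\eta_t^X+\eta_t^Y)+B\sqrt{\mathbb ET/N}.\tag{7}$$

*Suppose further that:*

1. *each area has at most $h$ neighbors, and at most $b$ variables when these are included;*
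2. *the crossing factors meeting any one area satisfy $\sum_\alpha\log(\max\psi_\alpha/\min\psi_\alpha)\le\kappa$;*
3. *both approximations have error at most $\epsilon$ on boundary variables under every condition, and $h(\kappa+\epsilon)\le1/2$.*

*Then $\mathbb ET\le2b$.*

*Proof.* When play stops, every factor with a free variable is the same function of the free variables under $X$ and $Y$. So $Z(X)/Z(Y)$ is the product of $\psi_\alpha(X)/\psi_\alpha(Y)$ over disputed factors. Applying the chain rule to both conditions as in (6),

$$U_{\rm loc}-\theta=\sum_{t\le T}(\xi^X_t-\xi^Y_t)-\sum_{t\le T}(\beta^X_t-\beta^Y_t).$$

The first sum is a martingale stopped at a time $T\le n$, and its increments have conditional variance at most $B^2$. Its variance is thus at most $B^2\mathbb ET$. Lemma 1 bounds the second sum, and (7) follows.

Call an area disputed once $X$ and $Y$ differ inside it. Every variable played is in a disputed area or is a neighbor of one. Consider a turn in an area $A$ that is not yet disputed. The variable played is then a boundary variable. Let $p^0$ be its marginal using only the factors inside $A$, which is the same under both conditions.

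Summing out the free variables outside $A$ multiplies the weights inside $A$ by a function whose values vary by a factor of at most $e^\kappa$. Hence $d(p^X,p^0)$ and $d(p^Y,p^0)$ are at most $\kappa$. By Lemma 1, each lottery is within total variation $(\kappa+\epsilon)/2$ of $p^0$. The turn therefore makes $A$ disputed with probability at most $\kappa+\epsilon$.

If $S$ areas are disputed at the end, there were at most $hS$ such turns. So $\mathbb ES\le1+h(\kappa+\epsilon)\mathbb ES$, which gives $\mathbb ES\le2$. Finally $T\le bS$. $\square$

If in addition one player has error at most $\delta$ at each position, the right side of (7) is at most $4b\delta+B\sqrt{2b/N}$. Neither this bound nor the expected number of calls depends on $n$. Both are polynomial in $b$, whereas summing over even one area can cost $K^b$.

### 3.4 The comparison of a population

**Theorem 3.** *Suppose that at every prefix position, more than $k/3$ of $k$ given approximations have error at most a known $\delta$. The accurate subset may depend arbitrarily on the position. Then in time*

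$$\mathrm{poly}(n,K,B,k,1/\varepsilon)\cdot e^{O(n\delta)}$$

*the referee can sample within total variation $\varepsilon$ of $P$, and can estimate $\log Z$ within $\varepsilon$ with probability at least $1-\varepsilon$. If the hypothesis holds at every position, it can also estimate any conditional marginal with error at most $\varepsilon$, with the same probability and cost.*

*Proof.* (a) We first reduce the population to two approximations. At a given position, call an answer *popular* if more than $k/3$ of the $k$ answers lie within distance $2\delta$ of it. Greedily choose a maximal family of popular answers at pairwise distance greater than $4\delta$. Their balls of radius $2\delta$ are disjoint, so the family has at most two members.

Every accurate answer is popular, and hence lies within $4\delta$ of a member. That member has error at most $5\delta$. Let $Q$ and $R$ return the members of the family, repeating one if necessary.

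(b) For a prefix $u$, let $\hat Z(u)=\exp\bar U$, using $N$ plays from $u$. For a complete assignment this is exactly $\psi(u)$. Put $\rho=e^{5n\delta+1}$. By (5) and a union bound, $N=O(nB^2(n\log K+\log(1/\zeta)))$ suffices to make

$$\rho^{-1}Z(u)\le\hat Z(u)\le\rho Z(u)\tag{8}$$

hold for all prefixes at once, with probability $1-\zeta$. We compute $\hat Z(u)$ only when it is first needed, and store it. Take $\zeta$ to be a sufficiently small inverse polynomial, and assume (8).

(c) We now use the walk of Sinclair and Jerrum [6], and include its analysis for completeness. On the tree of prefixes, give the edge from $u$ to its parent weight $\hat Z(u)$. The walk stays put with probability $1/2$, and otherwise follows an incident edge chosen in proportion to its weight. Its stationary law $\pi$ is proportional to weighted degree. Call the sum of the weighted degrees in a set its *volume*.

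The whole tree has volume at most $2n\rho Z$. So the leaves have stationary probability at least $1/(2n\rho)$, and $\pi$ conditioned on the leaves is exactly $P$. The root has probability at least $1/(2n\rho^2)$.

The subtree at a non-root node $u$ has volume at most $2n\rho Z(u)\le2n\rho^2\hat Z(u)$. A set that omits the root is covered by the subtrees of its topmost nodes, whose parent edges all leave the set. The edges leaving such a set thus carry at least a fraction $1/(2n\rho^2)$ of its volume. One side of every cut omits the root, so the walk has conductance $\Phi\ge1/(4n\rho^2)$.

A lazy reversible chain has spectral gap at least $\Phi^2/2$ [6]. After $t$ steps from the root, our walk is therefore within total variation $\pi(\text{root})^{-1/2}e^{-t\Phi^2/2}$ of $\pi$. Running it for $\mathrm{poly}(n,\rho,\log(1/\varepsilon))$ steps, and making $O(n\rho\log(1/\varepsilon))$ attempts to finish at a leaf, gives the sampler.

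(d) The same sampler works below any prefix. Build an assignment $x$ one variable at a time, choosing the most frequent value in samples from $P(\cdot\mid x_{1:t-1})$. Its frequency is at least $1/K$, so polynomially many samples estimate its log probability within $\varepsilon/n$. Now use

$$\log Z=\log\psi(x)-\sum_t\log P(x_t\mid x_{1:t-1}).$$

For the last claim, apply this estimate with accuracy $\varepsilon/2$ to each conditioned model $(\tau,x_i=a)$, and normalize. $\square$

For $\delta=O((\log n)/n)$ the cost is polynomial. When the hypothesis holds at every position, the referee can then measure each member's error at any position to within $\varepsilon$. By keeping the answer with the least measured error, it forms an offspring whose error at that position is within $2\varepsilon$ of the best parent's. This gives selection of locally superior approximations with arbitrarily little regression.

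The theorem also applies to a single randomized algorithm which, at each position, has error at most $\delta$ with probability at least $1/3+\gamma$. Make $O(\gamma^{-2}(n\log K+\log(1/\varepsilon)))$ independent runs at each position visited, and store the results. Hoeffding's inequality and a union bound over positions give the hypothesis. The algorithm may thus be wrong almost twice as often as it is right.

## 4 LOWER BOUNDS

We now show that both numerical hypotheses of Theorem 3 are needed. The models in this section have a single positive factor $\psi$, and $B$ is polynomial in $n$.

### 4.1 Three approximations

There is a simple obstruction. Take binary variables $x_0,\dots,x_n$, and let $\psi(0,x)=100$ and $\psi(1,x)=1+4^n\varphi(x)$, where the Boolean function $\varphi$ has at most one solution $s$. The marginal of $x_0$ reveals whether $s$ exists. Yet at any position $(\tau,i)$ there are at most three possible marginals: either no solution agrees with $\tau$, or one does and $s_i$ is 0 or 1. Three approximations can list these without knowing anything about $\varphi$.

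This example uses a different accurate approximation for each variable. In practice one run returns all the marginals under a condition, and may succeed or fail as a whole. A wholly successful run would reveal $s$ at once. The next theorem shows that three approximations are too many even under this stronger promise, and even when the referee chooses the variable order.

**Theorem 4.** *For every sufficiently large $D$ there is a family of models on $96D^4+1$ variables, each variable having $O(D^5)$ values, and there are three polynomial-time approximations, such that:*

1. *for every model in the family and every condition, one of the three has error at most $e^{-D}$ on all free variables simultaneously;*
2. *a binary variable $x_0$ has either $P(x_0=1)<0.01$ or $P(x_0=1)>0.99$.*

*Deciding which case holds, with probability $2/3$, takes $\Omega(2^D)$ evaluations of $\psi$, however often the approximations are called. If $\psi$ is given as a circuit, it cannot be done in randomized polynomial time unless NP = RP.*

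*Proof.* We make the bits of $s$ visible one at a time. The construction uses Shamir's secret sharing [13] with increasing thresholds, in the manner of the partition matroids of [14]. A background distribution conceals the solution whenever the referee approaches the thresholds out of order.

(a) *The model.* Put $g=48D^2$, $t_j=jg$ for $1\le j\le D$, and $n=2Dt_D=96D^4$. Let $F$ be a prime field with $n<|F|\le2n$. For $1\le i\le n$, the variable $x_i$ consists of a *class* $j_i\in\{1,\dots,D\}$ and a *share* $y_i\in F$.

Let $\lambda^0$ be the uniform distribution on classes, and put $a=1/(4D)$. For $1\le l<D$, obtain $\lambda^l$ from $\lambda^0$ by multiplying the probability of class $l$ by $1-a$ and that of class $l+1$ by $1+a$.

For $\sigma\in\{0,1\}^D$, define a distribution $\mu_{\sigma,l}$ on $x=(x_1,\dots,x_n)$ as follows. Choose independent uniform polynomials $f_j$ over $F$, of degree less than $t_j$, subject to $f_j(0)=\sigma_j$. Draw the classes independently from $\lambda^l$, and set $y_i=f_{j_i}(i)$.

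Suppose that a condition $\tau$ on $x$ contains $n_j$ variables of class $j$. Call the class *complete* if $n_j\ge t_j$. Then

$$\mu_{\sigma,l}(\tau)=\prod_j(\lambda^l_j)^{n_j}\,C_j(\tau,\sigma_j).\tag{9}$$

For an incomplete class, $C_j=|F|^{-n_j}$, which does not depend on $\sigma_j$. For a complete class, $C_j=|F|^{1-t_j}$ if its shares lie on a polynomial of degree less than $t_j$ with constant term $\sigma_j$, and $C_j=0$ otherwise.

Let $\nu$ be the sum of all $D2^D$ distributions $\mu_{\sigma,l}$ and the uniform distribution. The sum over $\sigma$ in (9) factorizes, so $\nu(\tau)$ is computable in polynomial time. Given $\varphi:\{0,1\}^D\to\{0,1\}$ with at most one solution, define

$$\psi(0,x)=100\,\nu(x),\qquad \psi(1,x)=\nu(x)+4^D\,\mathbf 1[\text{all classes complete}]\sum_\sigma\varphi(\sigma)\mu_{\sigma,0}(x).$$

When all classes are complete, at most one $\sigma$ has $\mu_{\sigma,0}(x)>0$, and interpolation finds it. So $\psi$ is computable in polynomial time with at most one evaluation of $\varphi$.

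Let $\chi(\tau)$ be the probability that all classes become complete when the free variables receive uniform classes. Dynamic programming computes it. If $\varphi$ has the solution $s$, then

$$Z(x_0=0,\tau)=100\,\nu(\tau),\qquad Z(x_0=1,\tau)=\nu(\tau)+4^D\chi(\tau)\mu_{s,0}(\tau).\tag{10}$$

If it has no solution, the last term is absent.

Under $\lambda^0$ each class size has mean $2t_D$ and variance at most $2t_D$. Chebyshev's inequality gives $\chi(\emptyset)\ge1-2D/t_D\ge1/2$. Since $\nu(\emptyset)=D2^D+1$, property 2 follows for large $D$.

(b) *Conditions out of order.* Call $\tau$ *disorderly* if $n_l<t_l$ and $n_{l+1}\ge t_{l+1}-1$ for some $l<D$. Let $\tau'$ be $\tau$ or an extension of it by one variable. Then $n'_l\le t_l$ and $n'_{l+1}\ge t_l+g-1$. By (9), $\mu_{s,l}(\tau')$ equals $\mu_{s,0}(\tau')$ times

$$(1-a)^{n'_l}(1+a)^{n'_{l+1}}\ge(1-a^2)^{t_l}(1+a)^{g-1}\ge\exp\big(-2a^2Dg+\tfrac34ag\big)=e^{3D}.$$

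The last term of (10) at $\tau'$ is therefore at most $4^De^{-3D}\nu(\tau')\le e^{-D}\nu(\tau')$. Hence the marginals of the model with no solution have error at most $e^{-D}$, whether or not $x_0$ is fixed. All three approximations return these marginals.

(c) *Other conditions.* Suppose $\tau$ is not disorderly, and let $j$ be its first incomplete class. By induction, every later class $j'$ has $n_{j'}\le t_{j'}-2$, so it stays incomplete after one more variable is fixed.

Consider (10) at $\tau$ and at all its one-variable extensions. The last term vanishes unless $s_1,\dots,s_{j-1}$ are the bits interpolated from $\tau$. If they are, it depends on $s$ only through $s_j$. The entire table of marginals is therefore one of three computable tables: that with no last term, that with $s_j=0$, and that with $s_j=1$. The three approximations return these. If every class is complete, or interpolation does not yield bits, there are fewer possibilities. This proves property 1.

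(d) *Hardness.* The approximations do not depend on $\varphi$. Distinguishing $\varphi=0$ from a function with one uniformly random solution takes $\Omega(2^D)$ evaluations. If $\varphi$ is a formula, a polynomial-time referee would distinguish unsatisfiable formulas from uniquely satisfiable ones, which implies NP = RP by Valiant and Vazirani [15]. $\square$

Choosing one of the three approximations at random gives an algorithm whose whole run is accurate with probability at least $1/3$. So the threshold for randomized algorithms in section 3.4 is also exact.

### 4.2 The error tolerance

If one known approximation has error $\delta$ everywhere, its importance weights have relative second moment $e^{O(n\delta^2)}$, and $\delta=n^{-1/2}$ is tolerable. One might hope for the same in Theorem 3. With a fixed variable order this is impossible, even for two approximations.

**Theorem 5.** *Let $0<\delta<1$, and let $m\ge\log_2(1/\delta)$ be an integer larger than an absolute constant. There is a family of models on $n=\Theta(m^6/\delta)$ binary variables, and there are two fixed approximations, such that at every prefix position of every model one of the two has error at most $\delta$. Any algorithm that samples within total variation $1/2$ of $P$ for every model in the family must, in the worst case, evaluate $\psi$ more than $2^{m-2}$ times.*

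Taking $\delta=2^{-\sqrt m}$ gives a lower bound of $n^{\Omega(\log n)}$ with $\delta=O((\log n)^{12}/n)$. For fixed $0<\gamma<1$ and $\delta=\Theta(n^{-1+\gamma})$, the bound is $2^{\Omega(n^{\gamma/6})}$.

*Proof.* The model will penalize wrong moves, and will conceal some of the penalties by refunding them in small installments.

(a) *The model.* Put $\omega=3m$, $G=4m$, $J=\lceil2G/\delta\rceil$ and $L=m^2\omega J$. Divide the variables into $m$ consecutive *zones*, each consisting of $L$ *windows* of $\omega$ variables. Then $n=9m^5J\le81m^6/\delta$.

Give every proper prefix an independent uniform label in $\{0,1\}$. An assignment $x$ makes a *mistake* at step $t$ if $x_t$ differs from the label of $x_{1:t-1}$. We use the following terms for the windows of $x$.

- A window is *perfect* if it contains no mistake.
- The *level* of a window is the number of consecutive perfect windows immediately before it in its zone.
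- A *streak* is a sequence of consecutive perfect windows in one zone, the first of which has level 0.
- An imperfect window of level $j$ in zone $k$ is *hidden* if $1\le j<m$, $k<m$, and no streak of length $j$ occurs later in that zone.

A zone has at most one hidden window of each level. The number $h_k$ of mistakes in the hidden windows of zone $k$ is thus at most $m\omega$.

Each mistake costs $G$, with one exception. In each of the first $h_kJ$ imperfect windows of zone $k+1$, or in all of them if there are fewer, the first mistake costs $G-G/J$. Set $\psi(x)=e^{-\mathrm{cost}(x)}$.

If zone $k+1$ has no streak of length $m$, it has at least $L/m\ge h_kJ$ imperfect windows. The refund is then exactly $Gh_k$, and we call the hidden windows of zone $k$ *protected*.

(b) *The approximations.* The cost of a step is determined by the prefix ending there. Write $Z(u)=e^{-\mathrm{cost}(u)}z(u)$. A correct step is free and a mistake costs at least $G/2$, so

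$$1\le z(u)\le(1+e^{-G/2})^n\le e^{\delta/8}.$$

The last inequality holds for large $m$, because $ne^{-2m}/\delta\le81m^6\,4^me^{-2m}$.

At every prefix position, the log odds of the correct value are therefore within $G/J+\delta/8<\delta$ of $G$. Let $Q$ always give log odds $G$ to the value 0, and let $R$ always give them to the value 1. Log probabilities are 1-Lipschitz in the log odds, so one of the two has error at most $\delta$.

The assignment $x^\circ$ with no mistakes has probability $1/z(\emptyset)\ge7/8$. It remains to show that $x^\circ$ is hard to find.

(c) *What evaluations reveal.* A *node* is a prefix at which a window starts, and its *key* consists of the labels for the next $\omega$ steps below it. The keys are independent, and each determines one uniformly distributed perfect continuation.

We give the algorithm extra information. When it queries $x$, we tell it which windows of $x$ are perfect. We also *open* the node of every unprotected window by revealing its key. This determines $\psi(x)$. Indeed, protected windows have their contribution $Gh_k$ cancelled exactly. In any other zone $h_k$ is revealed, and the refund depends only on $h_k$ and on the number of imperfect windows in the next zone.

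Suppose the algorithm makes at most $2^{m-2}$ evaluations. Count its output as one more query, so that there are fewer than $2^{m-1}$ queries. Call a query *lucky* if it is perfect at a node that no earlier query opened.

For an unopened node, the history says only that certain continuations are imperfect. Its perfect continuation is uniform among the rest. The probability that any query is lucky is therefore at most

$$\frac{2^{m-1}n}{2^{\omega}-2^{m-1}}\le81m^62^{-m}<\frac14 .$$

(d) *Counting queries.* Suppose that no query is lucky. A query *leaves* a streak at one of its windows if it passes through that window's node and is imperfect there. Let $f(k,j)$ be the least number of queries leaving any streak of length $j$ in zone $k$ that occurs in a query. Put $f(k,j)=\infty$ if none occurs.

Take such a streak, with $1\le j\le m$, and consider its window of level $i$, where $0\le i<j$. Let $y$ be the first query to open this window's node. Since $y$ is not lucky, it leaves the streak there. In particular $f(k,j)\ge1$.

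Now let $k<m$ and $i\ge1$. The window was not protected in $y$. So $y$ contains either a later streak of length $i$ in zone $k$, or a streak of length $m$ in zone $k+1$. Every query leaving that second streak agrees with $y$ through the window in question, and thus leaves the first streak at that window. Queries leaving at different windows are distinct. Hence

$$f(k,j)\ge1+\sum_{i=1}^{j-1}\min\{f(k,i),\,f(k+1,m)\}\qquad(k<m).\tag{11}$$

We claim that $f(k,j)\ge2^{\min\{j-1,\,m-k\}}$. This holds when $k=m$ or $j=1$. By induction downward on $k$ and upward on $j$, the $i$th term of (11) is at least $2^{i-1}$ whenever $i\le m-k$. Summing these terms proves the claim.

The assignment $x^\circ$ has a streak of length $m$ in zone 1, and $f(1,m)\ge2^{m-1}$ exceeds the number of queries. So the algorithm can output $x^\circ$ only if some query is lucky. For some choice of labels it outputs $x^\circ$ with probability less than $1/4$, and its total variation distance from $P$ exceeds $5/8$. $\square$

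The same bound, divided by $O(n\log n)$, applies to estimating marginals at prefix positions within additive error $1/4$. Following the more probable value $n$ times would find $x^\circ$.

## 5 DISCUSSION AND FUTURE WORK

A referee does not need to find a trustworthy approximation in order to benefit from a dispute. Two answers can always be made to agree on the price of some lottery, and the model's own weights then convert these prices into $\log Z$. Three answers need not agree on any price, and Theorem 4 shows that for general factors no other efficient procedure can replace the lottery. This is why the threshold is one third.

Our guarantees depend on the players. The game does not certify that one of them is accurate at each position, and the error must be small on a logarithmic scale, including for improbable values. We have not run experiments, so we do not know how often pairs of standard algorithms have small joint error.

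Several questions remain. Both lower bounds use a global factor, and factors of bounded size might allow longer lists or larger errors. Theorem 5 leaves open whether accuracy under all variable orders improves the tolerance. Finally, the length bound in Theorem 2 asks both players to behave well on boundary variables. It would be useful to have a local game that the wrong player cannot prolong.
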